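# Reversing the longitudinal and transversal stability of a beam with a local Kelvin–Voigt damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a clamped beam made of two parts of constant stiffness, with a Kelvin–Voigt patch in the interior of one part. For a uniform patch, the known results give exponential decay of the transversal motion and only the rate $t^{-2}$ for the longitudinal motion. We construct a bounded damping coefficient, continuous and positive on the open patch, for which these conclusions are exchanged: the longitudinal semigroup is exponentially stable, and the transversal semigroup decays like $t^{-2}$ and at no better power. More generally, every pair of decay orders in $[2,\infty]^2$ is produced by some coefficient common to both motions. Longitudinal exponential stability without transversal exponential stability occurs in every Hölder class of exponent less than one, and never for Lipschitz coefficients. The construction uses graded gratings which reflect flexural waves and transmit longitudinal ones.

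## 1 Introduction

In a Kelvin–Voigt material the stress is the sum of an elastic term and a term proportional to the strain rate. A patch of such a material embedded in a beam damps its stretching and its bending at the same time. It is natural to ask how the two effects compare.

Let $0<\alpha<\beta<l<L$. The stiffnesses $p,q$ equal $1$ on $(0,l)$ and arbitrary positive constants $p_2,q_2$ on $(l,L)$. The damping coefficient $D\in L^\infty(0,L)$ is nonnegative, vanishes outside $(\alpha,\beta)$, and is positive on some interval. The longitudinal and transversal displacements satisfy

$$
\ddot u-(pu'+D\dot u')'=0,\qquad u=0\ \text{ at }x=0,L, \tag{1.1}
$$

$$
\ddot w+(qw''+D\dot w'')''=0,\qquad w=w'=0\ \text{ at }x=0,L. \tag{1.2}
$$

Both equations hold in the sense of distributions on $(0,L)$, so they include the usual transmission conditions at $l$. The energies

$$
E_{\rm lo}=\frac12\int_0^L\big(|\dot u|^2+p|u'|^2\big),\qquad E_{\rm tr}=\frac12\int_0^L\big(|\dot w|^2+q|w''|^2\big)
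$$

satisfy $\dot E_{\rm lo}=-\int D|\dot u'|^2$ and $\dot E_{\rm tr}=-\int D|\dot w''|^2$.

We say that a semigroup has *order* $r<\infty$ if $\|e^{t\mathcal A}\mathcal A^{-1}\|=O(t^{-r})$ and this fails for every larger exponent. It has *order* $\infty$ if it is exponentially stable.

Liu and Liu [LL] found that a patch on which $D\ge c_0>0$ stabilizes the transversal motion exponentially, but not the longitudinal one. The longitudinal order is then $2$ [LR, ARSV]. Hassine [H1] extended this dichotomy to transmission systems, assuming $q_2\ge1$ in our normalization for the transversal motion.

The question addressed here is how much of the dichotomy remains when $D$ is only assumed positive on the open patch. In particular, is the transversal motion always damped at least as well as the longitudinal one?

For piecewise constant coefficients, the transversal semigroup is now known to be of Gevrey class [GML, MNS]. For a string whose coefficient vanishes like $x^\kappa$ at one interface, the decay is exponential if $\kappa\ge1$ [LZ], and at least as fast as $t^{-(2-\kappa)/(1-\kappa)}$ if $\kappa<1$ [HLZ]. For a beam with an increasing degenerate coefficient, [H2] gives polynomial upper bounds. None of these works gives a coefficient for which the transversal motion is the slower one, and we know of no published example.

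We prove that **for every $(r_1,r_2)\in[2,\infty]^2$ there is a bounded $D$, continuous and positive on $(\alpha,\beta)$, for which (1.2) has order $r_1$ and (1.1) has order $r_2$** (Theorem 3.2). The pair in [H1] is $(\infty,2)$, and the opposite pair $(2,\infty)$ occurs as well. A pair with $r_1<r_2=\infty$ can be obtained with $D\in C^{0,\gamma}[0,L]$ for any $\gamma<1$. This is sharp: for every nonzero Lipschitz $D$ and every $q_2>0$, system (1.2) is exponentially stable. We make no claim about orders below $2$.

The mechanism is as follows. At frequency $\lambda$, material with $D\gg1/\lambda$ is almost rigid. A fine mixture with rigid fraction $\phi$ multiplies longitudinal wave numbers by $(1-\phi)^{1/2}$ and flexural ones by $(1-\phi)^{1/4}$. Since the exponents differ, a graded grating can stay in Bragg resonance with one flexural wave along its whole length, while each longitudinal wave resonates only on a short part of it. Longitudinal waves short enough to resolve the mixture are absorbed by a small ramp in front of the grating. We place that ramp at a node of the bending moment, where the flexural wave hardly notices it.

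Decay produced by resonant oscillating coefficients goes back to [NW], and its analysis by Prüfer variables is standard [KLS]. Oscillating blocks accumulating at a point were used in [CZ] to destroy the observability of waves. Graded Bragg reflectors are familiar in the physics of elastic waves [CPDC]. We also use the factorization of the beam operator from [LL, H1] and the boundary layer scale of [HLZ], to whom the longitudinal exponent above is due. The new ingredient is a grating that separates the two motions.

For a bounded semigroup on a Hilbert space with no spectrum on $i\mathbb R$, put $R(\lambda)=\|(i\lambda-\mathcal A)^{-1}\|$. We rely on two criteria:

- the semigroup is exponentially stable if and only if $R$ is bounded [P];
- $\|e^{t\mathcal A}\mathcal A^{-1}\|=O(t^{-r})$ if and only if $R(\lambda)=O(|\lambda|^{1/r})$ as $|\lambda|\to\infty$ [BT].

Section 2 gives upper bounds for the transversal motion and constructs coefficients showing that they are sharp. Section 3 treats the longitudinal motion for these coefficients and concludes.

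## 2 Transversal motion

We set up both problems together, since Section 3 uses the same notation. Let $(m,c)=(2,q)$ for (1.2) and $(m,c)=(1,p)$ for (1.1). On $\mathcal H=H_0^m(0,L)\times L^2(0,L)$, with the energy norm, define

$$
\mathcal A(u,v)=\big(v,-(-1)^mS^{(m)}\big),\qquad S=cu^{(m)}+Dv^{(m)},
$$

with domain $\{(u,v)\in\mathcal H: v\in H_0^m,\ S\in H^m\}$. We write $R_{\rm tr}$ and $R_{\rm lo}$ for the two resolvent norms and $\|\cdot\|$ for the norm of $L^2(0,L)$. Constants in $\lesssim$ and $O(\cdot)$ never depend on $\lambda$, on the data of the resolvent equation, or on the parameters $K$, $n$ introduced later.

**Proposition 2.1.** *For $m=1,2$, the operator $\mathcal A$ generates a contraction semigroup and has no spectrum on $i\mathbb R$.*

*Proof.* We have $\operatorname{Re}\langle\mathcal A(u,v),(u,v)\rangle=-\int D|v^{(m)}|^2$. For real $\lambda$, eliminating $v$ from the resolvent equation gives a variational problem on $H_0^m$ with form

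$$
\int(c+i\lambda D)u^{(m)}\bar\varphi^{(m)}-\lambda^2\int u\bar\varphi .
$$

This form is coercive for $\lambda=0$, and coercive plus compact in general. If $\lambda\ne0$ and $u$ is in its kernel, then $Du^{(m)}=0$. So $S$, and hence $u=\pm\lambda^{-2}S^{(m)}$, vanishes on an interval. Uniqueness for ordinary differential equations gives $u=0$. The Fredholm alternative and the Lumer–Phillips theorem finish the proof. ∎

Since $R$ is even and continuous, we only consider large positive $\lambda$. Let $(i\lambda-\mathcal A)(u,v)=(f,g)$, and put

$$
k=\lambda^{1/m},\qquad N=\|(u,v)\|_{\mathcal H},\qquad F=|f^{(m)}|+|g|,\qquad \mathcal E=\|F\|(N+\|F\|),
$$

$$
\theta=\frac1{c+i\lambda D},\qquad W=\lambda^2D|\theta|^2=\frac{\lambda^2D}{1+\lambda^2D^2}\ge\frac12\min\Big(\lambda^2D,\frac1D\Big).
$$

The resolvent equation becomes

$$
v^{(m)}=i\lambda\theta S-c\theta f^{(m)},\qquad (-1)^mS^{(m)}=g-i\lambda v. \tag{2.1}
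$$

Dissipativity gives $\int D|v^{(m)}|^2\lesssim\mathcal E$, and so $\|S-cu^{(m)}\|^2\lesssim\mathcal E$. Multiplying the second equation by $\bar v$ and using the first gives $\|v\|^2=\int\operatorname{Re}\theta\,|S|^2+O(\mathcal E)$. These facts and the first equation yield

$$
\int W|S|^2\lesssim\mathcal E,\qquad N^2\lesssim\|S\|^2+\mathcal E,\qquad \|S\|\lesssim N+\|F\|. \tag{2.2}
$$

Consequently, for $A=A(\lambda)\ge1$,

$$
\|S\|^2\lesssim A\mathcal E+N\mathcal E^{1/2}+N^2/k^2\ \text{ for all }(f,g)\quad\Longrightarrow\quad R(\lambda)\lesssim A. \tag{2.3}
$$

For $s,\kappa\in[0,1]$, let $\mathcal D(s,\kappa)$ be the class of coefficients which are continuous and positive on $(\alpha,\beta)$, vanish elsewhere, and satisfy

$$
(x-\alpha)^{3+s}\lesssim D(x)\lesssim(x-\alpha)^{1-s}\ \text{ near }\alpha^+,\qquad D(x)=(\beta-x)^\kappa\ \text{ near }\beta^-.
$$

**Theorem 2.1.** *Let $q_2>0$ be arbitrary.*

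*(i) If $D\not\equiv0$ is Lipschitz on $[0,L]$, the transversal semigroup is exponentially stable.*

*(ii) If $D\in\mathcal D(s,\kappa)$, then $R_{\rm tr}(\lambda)\lesssim\lambda^{s/2}$ for $\lambda\ge1$.*

The proof uses two lemmas. Put $X=(S,v)$ if $m=1$, and $X=(S,S'/k,v,v'/k)$ if $m=2$.

**Lemma 2.1.** *Let $m\in\{1,2\}$. Let $J\subset(0,L)$ be an interval of length $\tau\le1$ with $\lambda^2\tau^{2m-1}\int_J|\theta|\lesssim1$, and let $J'$ be either half of $J$. Then*

$$
\sup_J\sum_{j<m}\tau^{2j}\big(|S^{(j)}|^2+\lambda^2\tau^{2m}|v^{(j)}|^2\big)\lesssim\frac1\tau\int_{J'}|S|^2+\tau^{2m-1}\int_JF^2. \tag{2.4}
$$

*Proof.* Rescale $J$ to $(0,1)$ and set $V=\lambda\tau^mv$. Then (2.1) reads

$$
S^{(m)}=\pm iV+g_1,\qquad V^{(m)}=i\tilde\theta S+g_2,\qquad \|\tilde\theta\|_{L^1}\lesssim1 .
$$

By Cauchy–Schwarz and $|\theta|^2\lesssim|\theta|$, the $L^1$ norms of $g_1,g_2$ are $O(\tau^{m-1/2}\|F\|_{L^2(J)})$. By Gronwall's inequality, the solution with zero Cauchy data obeys the same bound in $C^{m-1}$. After subtracting it we may assume $g_1=g_2=0$.

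On the rescaled half interval we then have

$$
\|S\|_{C^{2m-1}}\lesssim\|S\|_{L^2}+\|S^{(2m)}\|_{L^1}\lesssim\|S\|_{L^\infty}\le\sigma\|S\|_{C^1}+C_\sigma\|S\|_{L^2}
$$

for every $\sigma>0$. Taking $\sigma$ small bounds the Cauchy data there by $\|S\|_{L^2}$. Gronwall's inequality extends the bound to the whole interval. ∎

The choice $\tau=1/k$ is always allowed, and gives

$$
\sup_J|X|^2\lesssim k\int_{J'}|S|^2+\int_JF^2\qquad(|J|=1/k). \tag{2.5}
$$

In particular, $\|X\|+k^{-1/2}\|X\|_{L^\infty}\lesssim N+\|F\|$.

**Lemma 2.2.** *Let $m=2$, $\Gamma=\|F\|+N/k$, and*

$$
P=|v|^2+\operatorname{Re}\theta\,|S|^2+2\lambda^{-1}\operatorname{Im}(S'\bar v').
$$

*Then*

*(a) $\|S\|_{L^2(0,\alpha)}\lesssim|X(\alpha)|+\Gamma$ and $\|S\|_{L^2(\beta,L)}\lesssim|X(\beta)|+\Gamma$;*

*(b) $|S(\beta)|\lesssim|S'(\beta)|/k+|v(\beta)|+|v'(\beta)|/k+\Gamma$;*

*(c) $|X(l)|^2\lesssim|P(l^-)|+\Gamma^2$.*

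*Proof.* On each of the segments $(0,\alpha)$, $(\beta,l)$, $(l,L)$ put $\tilde k=kq^{-1/4}$ and $S_\pm=(S\pm i\sqrt q\,v)/2$. By (2.1), $S_\pm''\pm\tilde k^2S_\pm=O(F)$. Hence $\rho=(|S_+|^2+|S_+'/\tilde k|^2)^{1/2}$ varies by $O(\|F\|)$ along the segment.

The functions $Z_\pm=S_-\pm S_-'/\tilde k$ satisfy $Z_\pm'=\pm\tilde kZ_\pm+O(F/k)$. Integrate each equation in the direction in which its solutions decay, and use the bound for $\|X\|_{L^\infty}$. This gives

$$
Z_+=O(\Gamma)\ \text{ at the left end},\qquad Z_-=O(\Gamma)\ \text{ at the right end}. \tag{2.6}
$$

It also shows that $\sup|S_-|$ is bounded, up to a constant, by $\Gamma$ plus the two end values of $|S_-|$.

At a clamped end $S_-=S_+$. This proves the first estimate in (a), and also $\|S\|_{L^2(l,L)}\lesssim|X(l)|+\Gamma$. Statement (b) follows from $Z_+(\beta^+)=O(\Gamma)$.

Since $X$ is continuous at $l$,

$$
2S_-(l^+)=(1-\sqrt{q_2})S_+(l^-)+(1+\sqrt{q_2})S_-(l^-),
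$$

and the same relation holds for the derivatives. By (2.6), $Z_+(l^+)$ and $Z_-(l^-)$ are $O(\Gamma)$. Therefore

$$
(1+\sqrt{q_2})(1+q_2^{1/4})\,S_-(l^-)=O(\rho(l^-)+\Gamma).
$$

So $|X(l)|\lesssim\rho(l^-)+\Gamma$, which completes (a). Finally, $P=2\rho^2+2\operatorname{Re}(Z_+\bar Z_-)$ on $(\beta,l)$. Hence $P(l^-)\ge\rho(l^-)^2-C\Gamma^2$, and (c) follows. ∎

*Proof of Theorem 2.1.* (i) On $(0,l)$ and on $(l,L)$, equations (2.1) give

$$
P'=(\operatorname{Re}\theta)'|S|^2-2\operatorname{Im}\theta\,\operatorname{Im}(\bar SS')+O(F|X|/k).
$$

Here $|(\operatorname{Re}\theta)'|\le2\|D'\|_{L^\infty}W$ and $k|\operatorname{Im}\theta|=W/k\le\sqrt W$. By (2.2), the variation of $P$ on each of the two intervals is $O(\mathcal E+N\mathcal E^{1/2})$.

Fix an interval on which $D$ is bounded below by a positive constant. There $W\gtrsim1$, so by (2.5) the integral of $|P|\lesssim|X|^2$ over it is $O(\mathcal E)$. Using Lemma 2.2(c) to cross $l$, we obtain

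$$
\sup|P|\lesssim\mathcal E+N\mathcal E^{1/2}+N^2/k^2 .
$$

An integration by parts gives $\int_0^LP=3\|v\|^2+\int\operatorname{Re}\theta\,|S|^2+O(\mathcal E)$. Since $\operatorname{Re}\theta+W\gtrsim1$, (2.3) applies with $A=1$.

(ii) On the right half of $J=(\alpha,\alpha+1/k)$ we have $W\gtrsim k^{1-s}$. So (2.5) gives $\sup_J|X|^2\lesssim k^s\mathcal E$.

We treat the other end for both values of $m$. Take $J=(\beta-\tau,\beta)$, where

$$
\tau=\lambda^{-1/(2m-\kappa)}\ \text{ if }\kappa<1,\qquad \tau=1/k\ \text{ if }\kappa=1 .
$$

Lemma 2.1 applies; for $\kappa<1$ this follows from $|\theta|\le1/(\lambda D)$. Since $\lambda\tau^\kappa\ge1$, we have $W\gtrsim\tau^{-\kappa}$ on the left half of $J$. Thus

$$
\sup_{(\beta-\tau,\beta)}\ \sum_{j<m}\tau^{2j}\big(|S^{(j)}|^2+\lambda^2\tau^{2m}|v^{(j)}|^2\big)\lesssim\tau^{\kappa-1}\mathcal E. \tag{2.7}
$$

In particular $\int_J|S|^2\lesssim\mathcal E$.

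For $m=2$ we have $(k\tau)^2\ge\tau^{\kappa-1}\ge1$. So the last three components of $X(\beta)$ are $O(\mathcal E^{1/2})$, and Lemma 2.2(b) bounds the first. Lemma 2.2(a) now controls $S$ outside the patch. On $(\alpha+1/k,\beta-\tau)$ we have $W\gtrsim1$. Hence (2.3) applies with $A=k^s$. ∎

We now show that the exponent in (ii) cannot be lowered. The coefficients that do so are the examples announced in the introduction.

**One grating.** Fix $s\in(0,1]$, and let $K$ be large depending on $s$. Put

$$
\Lambda=\log K,\qquad \epsilon=\Lambda^{-6},\qquad Y=\pi\lceil50\Lambda^7\rceil,\qquad h=K^{s-1},\qquad
\eta=\begin{cases}K^{-s},&s<1/3,\\ K^{-1},&s\ge1/3.\end{cases}
$$

For $0\le y\le Y$ define

$$
\phi_0(y)=\epsilon(2+\epsilon^2y^2),\qquad \psi(y)=\int_0^y\Big(2-\frac{\phi_0}2\Big),\qquad \phi=\phi_0+\epsilon\cos\psi .
$$

Then $\epsilon\le\phi\le\Phi:=\epsilon(3+\epsilon^2Y^2)\lesssim\Lambda^{-4}$. As $K\to\infty$,

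$$
\phi_0'=O(\epsilon\Phi),\qquad \Phi^2=o(\epsilon),\qquad Y\Phi^2=o(1). \tag{2.8}
$$

Divide $[0,Y]$ into equal cells of length $\delta\in[\eta^2/(2Y),\eta^2/Y]$. In each cell take the concentric interval whose length is the integral of $\phi$ over the cell. Let $U_1$ be the union of these intervals. Then

$$
G(y):=\int_0^y(\phi-\chi_{U_1})\quad\text{satisfies}\quad|G|\le\delta. \tag{2.9}
$$

For $y_0\in[-3,-2]$, put $U_0=[y_0+K^{-2},y_0+\eta]$ and $\zeta=\chi_{U_0\cup U_1}$.

**Lemma 2.3.** *For large $K$ there are $y_0\in[-3,-2]$, $\vartheta_0\in\mathbb R$ and a real solution of $M''''=(1-\zeta)M$ on $\mathbb R$ such that*

$$
M(y)=\sin(y-y_0+\vartheta_0)-\sin\vartheta_0\,e^{y-y_0}\qquad(y\le y_0).
$$

*In particular $M(y_0)=0$. Moreover, $\sum_{j\le3}|M^{(j)}|$ is $O(1)$ on $\mathbb R$ and $O(K^{-15})$ on $[Y,\infty)$.*

*Proof.* First let $y_0\in[-3,-2]$ be arbitrary. Boundedness imposes one linear condition at each infinity, so the bounded real solutions form a space of dimension at least two. For such a solution put $M_\pm=(M\mp M'')/2$. Then

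$$
M_+''+M_+=\tfrac12\zeta M,\qquad M_-(y)=\tfrac14\int e^{-|y-t|}\zeta(t)M(t)\,dt .
$$

Let $\rho=(M_+^2+(M_+')^2)^{1/2}$ and $M^*(y)=\sup_te^{-|t-y|/2}|M(t)|$. The integral of $\zeta$ over any unit interval is $O(\Phi)$. So, for all $t$ and $y$,

$$
|\rho(t)-\rho(y)|+|M_-(t)|+|M_-'(t)|\lesssim\Phi\,e^{|t-y|/2}M^*(y).
$$

Hence $M^*\le\rho+C\Phi M^*$, and therefore

$$
M^*\le2\rho,\qquad |M_-|+|M_-'|\lesssim\Phi\rho. \tag{2.10}
$$

It follows that $M\mapsto(M_+(Y),M_+'(Y))$ is an isomorphism from the bounded solutions onto $\mathbb R^2$, and that $\rho$ never vanishes unless $M=0$.

Write $M_+=\rho\sin\vartheta$, $M_+'=\rho\cos\vartheta$ and $\Theta=2\vartheta-\psi$. Choose the bounded solution with $\rho(Y)=1$ and $\Theta(Y)=-\pi/2$. It depends continuously on $y_0$, because its Cauchy data solve an invertible linear system depending continuously on $y_0$.

By (2.10), on $[0,Y]$,

$$
\Theta'=\tfrac12(\phi_0-\zeta)+\tfrac12\zeta\cos(\Theta+\psi)+O(\Phi\zeta),\qquad
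(\log\rho)'=\tfrac14\zeta\sin(\Theta+\psi)+O(\Phi\zeta).
$$

Integrate over $[j\pi,(j+1)\pi]$. With an error $O(\Phi^2)$ we may freeze $\Theta$ and $\phi_0$ and replace $\psi$ by $\psi(j\pi)+2(y-j\pi)$. By (2.9) and an integration by parts, we may then replace $\zeta$ by $\phi$ with an error $O(\delta)=O(\Phi^2)$. Writing $\Theta_j,\rho_j$ for the values at $j\pi$, we find

$$
\Theta_{j+1}-\Theta_j=\frac{\pi\epsilon}4\cos\Theta_{j+1}+O(\Phi^2),\qquad
\log\frac{\rho_{j+1}}{\rho_j}=\frac{\pi\epsilon}8\sin\Theta_{j+1}+O(\Phi^2).
$$

For $z_j=\Theta_j+\pi/2$, the first relation reads $z_j=z_{j+1}-\frac{\pi\epsilon}4\sin z_{j+1}+O(\Phi^2)$. Thus $|z_j|\le|z_{j+1}|+C\Phi^2$ as long as $|z_{j+1}|\le1$. Backward induction and (2.8) give $z_j=O(Y\Phi^2)=o(1)$ for all $j$.

The second relation now gives $\rho_{j+1}\le e^{-\pi\epsilon/10}\rho_j$. Since $\epsilon Y\ge150\Lambda$, we have $\rho(Y)\le K^{-15}\rho(0)$. Beyond $Y$ the function $\rho$ is constant.

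Since $\vartheta(0)=-\pi/4+o(1)$ and $|U_0|=o(1)$, we have

$$
\rho(y)/\rho(0)=1+o(1),\qquad M(y)/\rho(0)=\sin(y-\pi/4)+o(1)\qquad(y\le0),
$$

uniformly in $y_0$. So $M(y_0)$ is positive for $y_0=-3$ and negative for $y_0=-2$. Choose $y_0$ with $M(y_0)=0$, and divide $M$ by $\rho(y_0)$. The stated bounds follow from (2.10), as $M=M_++M_-$ and $M''=M_--M_+$. ∎

**The coefficient.** Given $K$, choose $k\in[K,K+2\pi/\alpha]$ with

$$
\vartheta_0-k\alpha\equiv-\pi/4\pmod{2\pi}.
$$

We use the coordinates $\xi=x-\alpha$ and $y=y_0+k\xi$, and regard $U_0,U_1$ as subsets of the beam. In the variable $\xi$, define the *window*

$$
I=[a,b],\qquad a=\eta/k,\qquad b=(Y-y_0)/k .
$$

The *grating* $\mathcal G\subset I$ is the part where $0\le y\le Y$. Let $B$ vanish outside $U_1$ and be the symmetric triangular bump of height $h$ on each interval of $U_1$.

Let $\xi_0=\min(1,(\beta-\alpha)/3)$. Choose $K_1<K_2<\cdots$, and give the index $n$ to the objects built from $K_n$. We take $K_1$ large, $b_1\le\xi_0/2$ and $b_{n+1}\le K_n^{-4}$. In particular

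$$
b_{n+1}\le a_n/2,\qquad b_n^3\le a_n .
$$

For $\kappa\in[0,1]$ define $D=D_{s,\kappa}$ by

$$
D(\alpha+\xi)=\xi^{3+s}+\operatorname{dist}\Big(\xi,\bigcup_nI_n\Big)+\sum_nB_n(\xi)\qquad(0<\xi\le\xi_0), \tag{2.11}
$$

by $D(x)=(\beta-x)^\kappa$ on $[\beta-\xi_0,\beta)$, and by affine interpolation in between. For $s=0$, replace the right side of (2.11) by $\xi$.

On $\mathcal G_n$ we have $\xi\ge2/k_n\ge1/K_n$, so $B_n\le\xi^{1-s}$ and $D\ge K_n^{-4}$ there. Hence $D_{s,\kappa}\in\mathcal D(s,\kappa)$.

The integral of $1/D$ over a bump of half-width $d$ is $O(d\Lambda_n/h_n)$. Since $b_n\lesssim\Lambda_n^7/K_n$, it follows that

$$
\int_{U_{1,n}}\frac{dx}D+K_n^4\int_{I_n\setminus U_{1,n}}D\,dx\lesssim\frac{b_n\Lambda_n}{h_n}+K_n^4b_n^{4+s}\lesssim\Lambda_n^{35}K_n^{-s}. \tag{2.12}
$$

**Theorem 2.2.** *Let $D=D_{s,\kappa}$ with $0<s\le1$ and $0\le\kappa\le1$. Then*

$$
R_{\rm tr}(k_n^2)\gtrsim k_n^s(\log k_n)^{-35},
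$$

*and the transversal semigroup has order $2/s$.*

The proof uses the following test for lower bounds.

**Lemma 2.4.** *Let $m\in\{1,2\}$, $w\in H_0^m$ and $\Sigma\in H^m$, with $\Sigma=cw^{(m)}$ almost everywhere on $\{D=0\}$. Then*

$$
\lambda\|w\|\le R(\lambda)\,\big\|(-1)^m\Sigma^{(m)}-\lambda^2w\big\|+\sqrt{R(\lambda)Q},\qquad
Q=\int_{D>0}\frac{|\Sigma-(c+i\lambda D)w^{(m)}|^2}D .
$$

*Proof.* Let $(u,v)=(i\lambda-\mathcal A)^{-1}(0,\bar w)$. Then $v=i\lambda u$, so $\lambda\|u\|\le R\|w\|$ and $\lambda^2\int D|u^{(m)}|^2\le R\|w\|^2$. Multiplying the equation by $w$ and integrating by parts gives

$$
\|w\|^2=\int u\big((-1)^m\Sigma^{(m)}-\lambda^2w\big)-\int u^{(m)}\big(\Sigma-(c+i\lambda D)w^{(m)}\big).
$$

Now apply Cauchy–Schwarz. ∎

*Proof of Theorem 2.2.* Drop the index $n$ and let $\lambda=k^2$. The functions $w(x)=\lambda^{-1}M''(y)$ and $\Sigma(x)=M(y)$ satisfy $w''=(1-\zeta)\Sigma$ and $\Sigma''=\lambda^2w$. We modify $w$ in two places, keeping $\Sigma=w''$ there.

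First, multiply $w$ by a cutoff which passes from $1$ to $0$ inside $Y<y<Y+1$. Second, add to $\lambda w$ the function

$$
\chi_0(x)\big(\sin\vartheta_0\,e^{k(x-\alpha)}-2^{-1/2}e^{-kx}\big),
$$

where the fixed cutoff $\chi_0$ equals $1$ on $[0,\alpha/3]$ and $0$ beyond $2\alpha/3$.

Near $0$ we now have $\lambda w=-\sin(kx-\pi/4)-2^{-1/2}e^{-kx}$. So $w\in H_0^2$, and Lemma 2.3 gives

$$
\lambda\|w\|\gtrsim1,\qquad \|\Sigma''-\lambda^2w\|\lesssim K^{-13}.
$$

The integrand of $Q$ is $|M|^2/D$ on $U_0\cup U_1$ and $\lambda^2D|w''|^2$ elsewhere. Also $|M|\lesssim k\xi$, because $M(y_0)=0$. There are four contributions.

- The interval $0<\xi<K^{-2}/k$ contributes $O(K^4\cdot K^{-4}\cdot K^{-3})=O(K^{-3})$.
- On $U_0$ we have $|M|\lesssim\eta$ and $D\gtrsim K^{-12}+\operatorname{dist}(\xi,\partial U_0)$. This contributes $O(\eta^2\Lambda)$.
- The window contributes $O(\Lambda^{35}K^{-s})$, by (2.12).
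- The region $y\ge Y$ contributes $O(K^{-26})$.

Thus $Q\lesssim\Lambda^{35}K^{-s}$, and Lemma 2.4 gives the lower bound. The order follows from Theorem 2.1(ii) and [BT]. ∎

## 3 Longitudinal motion

In this section $m=1$, $X=(S,v)$, and $D=D_{s,\kappa}$ is the coefficient just constructed. The gratings have no effect on the longitudinal order.

**Theorem 3.1.** *For all $s,\kappa\in[0,1]$,*

$$
R_{\rm lo}(\lambda)\lesssim\lambda^{(1-\kappa)/(2-\kappa)}\qquad(\lambda\ge1).
$$

*The longitudinal semigroup is exponentially stable if $\kappa=1$, and has order $(2-\kappa)/(1-\kappa)$ if $\kappa<1$.*

System (2.1) now reads $S'=i\lambda v+O(F)$, $v'=i\lambda\theta S+O(F)$. On $(0,l)$ we have $|1-\theta|\le\min(1,\lambda D)$. So, for any interval $J\subset(0,l)$, Gronwall's inequality gives

$$
\sup_J|X|\lesssim\exp\Big(\lambda\int_J\min(1,\lambda D)\Big)\Big(\inf_J|X|+\int_JF\Big). \tag{3.1}
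$$

The same holds on $(l,L)$, as one sees by differentiating $|S|^2/p_2+|v|^2$. On a grating the exponential factor is not uniformly bounded, and we need the following lemma instead.

**Lemma 3.1.** *Let $s>0$. If $\lambda a_n\le4$, then*

$$
\sup_{\mathcal G_n}|X|\lesssim\inf_{\mathcal G_n}|X|+\|F\|,
$$

*uniformly in $n$ and $\lambda$.*

*Proof.* Put $\nu=\lambda/k_n$, use the variable $y$, and drop the index $n$.

*The averaged system.* We first show that the propagator of

$$
S'=i\nu v,\qquad v'=i\nu(1-\phi)S \tag{3.2}
$$

between any two points of $[0,Y]$ is bounded, uniformly in $K$ and in all $\nu>0$.

It suffices to consider nonzero real solutions of $S''+\nu^2\sigma^2S=0$, where $\sigma=\sqrt{1-\phi}$. Write $\sqrt\sigma\,S=\rho\sin\vartheta$ and $S'/(\nu\sqrt\sigma)=\rho\cos\vartheta$. Then

$$
(\log\rho)'=-\mu\cos2\vartheta,\qquad \vartheta'=\nu\sigma+\mu\sin2\vartheta,\qquad
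\mu=\frac{\sigma'}{2\sigma}=\frac\epsilon2\sin\psi+O(\epsilon\Phi).
$$

Since $Y\epsilon\Phi=o(1)$, it is enough to prove that

$$
\epsilon\Big|\int_Je^{i(2\vartheta\pm\psi)}\,dy\Big|\lesssim1\quad\text{for all intervals }J\subset[0,Y]. \tag{3.3}
$$

By (2.8),

$$
(2\vartheta\pm\psi)'=\omega_\pm+O((1+\nu)\epsilon),\qquad \omega_\pm=\nu(2-\phi_0)\pm(2-\phi_0/2).
$$

The functions $\omega_\pm$ are monotone. On an interval $J$ where $\omega_\pm\ne0$, integration by parts therefore gives

$$
\epsilon\Big|\int_Je^{i(2\vartheta\pm\psi)}\,dy\Big|\lesssim\frac\epsilon{\inf_J|\omega_\pm|}+(1+\nu)\epsilon^2\int_J\frac{dy}{|\omega_\pm|}. \tag{3.4}
$$

For the plus sign, or if $|\nu-1|\ge1/4$, we have $|\omega_\pm|\gtrsim1+\nu$. The right side is then $O(\epsilon+\epsilon^2Y)=O(1)$.

In the remaining case put $t=\epsilon y$. For some real $t_0$,

$$
\omega_-=2(\nu-1)-(\nu-\tfrac12)\phi_0=\epsilon(\nu-\tfrac12)(t_0-t^2),\qquad \nu-\tfrac12\ge\tfrac14 .
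$$

For each $z>0$, the set $\{t\ge0:|t_0-t^2|\le z\}$ is an interval of length at most $\sqrt{2z}$. So the part of $J$ where $|t_0-t^2|\le1$ contributes at most $\sqrt2$ to (3.3). The rest consists of at most two intervals. On each of them (3.4) is bounded by a constant times

$$
1+\int_{t\ge0,\ |t_0-t^2|\ge1}\frac{dt}{|t_0-t^2|}\lesssim1+\sum_{j\ge0}2^{-j/2}.
$$

This proves (3.3).

*The actual system.* Write $\theta=1-\chi_{U_1}+\theta_1$. Then $|\theta_1|\le1/(\lambda D)$ on $U_1$, and $|\theta_1|\le\lambda D$ elsewhere. The hypothesis gives $\nu\le4/\eta$ and $\lambda\lesssim K^2$. So, by (2.12),

$$
\nu\int_0^Y|\theta_1|\,dy=\lambda\int_{\mathcal G}|\theta_1|\,dx\lesssim1 .
$$

Set $\tilde v=v-i\nu GS$, with $G$ from (2.9). This change of unknowns and its inverse are bounded, since $\nu\delta\le1$. The homogeneous system becomes

$$
S'=i\nu\tilde v-\nu^2GS,\qquad \tilde v'=i\nu(1-\phi)S+i\nu\theta_1S+\nu^2Gv .
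$$

Since $\nu^2\delta Y\le16$, this is a perturbation of (3.2) whose coefficients are bounded in $L^1(0,Y)$. By Duhamel's formula and Gronwall's inequality, its propagator is bounded too. A second use of Duhamel's formula, in the variable $x$, accounts for the source $F$. ∎

*Proof of Theorem 3.1.* The main point is the estimate

$$
\int_0^{\alpha+\xi_0}|S|^2\lesssim\mathcal E. \tag{3.5}
$$

If $s=0$, then $W\gtrsim\lambda$ for $1/(2\lambda)<\xi<1/\lambda$, and $W\gtrsim1$ for $1/\lambda<\xi<\xi_0$. So (3.5) follows from (2.2), (2.5) and (3.1).

Let $s>0$, and let $n$ be the least index with $\lambda a_n\le4$. Consider a window endpoint

$$
z\in\{b_n\}\cup\{a_j,b_j:j<n\}.
$$

Let $J_z$ be the interval of length $1/\lambda$ adjacent to $z$ outside its window. Since $a_j-b_{j+1}>2/\lambda$ for $j<n$, the distance term in (2.11) equals $|\xi-z|$ on $J_z$.

If $\xi^{3+s}\lesssim1/\lambda$ on $J_z$, then $D$ is comparable to $1/\lambda$ on the half of $J_z$ farther from $z$, so $W\gtrsim\lambda$ there. By (2.5),

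$$
\xi^{3+s}\lesssim1/\lambda\ \text{ on }J_z\quad\Longrightarrow\quad\sup_{J_z}|X|^2\lesssim\mathcal E. \tag{3.6}
$$

*Step 1: the region $x\le\alpha+b_n+1/\lambda$.* Since $b_n^3\le a_n\le4/\lambda$, (3.6) applies to $z=b_n$. Lemma 3.1 carries the bound across $\mathcal G_n$. Estimate (3.1) carries it across the three remaining pieces:

- on $I_n\setminus\mathcal G_n$, we have $\lambda^2\int D\lesssim1$ by (2.12);
- on $0<\xi<a_n$, we use $\lambda a_n\le4$;
- on $0<x<\alpha$, we have $D=0$.

So $|X|^2\lesssim\mathcal E$ in the whole region.

Wherever $D\ge\lambda^{-2}$ we have $W\gtrsim1$, and (2.2) applies. It remains to estimate $S$ on

$$
\Omega=\{b_n+1/\lambda<\xi\le\xi_0:\ D<\lambda^{-2}\}\subset\bigcup_{j<n}\big(J_{a_j}\cup I_j\cup J_{b_j}\big).
$$

*Step 2: points of $\Omega$ outside the gratings.* Such a point $\xi_*$ lies in $J_{b_j}$ or in $J_{a_j}\cup(I_j\setminus\mathcal G_j)$, for some $j<n$. Take $z=b_j$ or $z=a_j$ accordingly. Since $z>4/\lambda$, every point of $J_z$ is at most $2\xi_*$. Also $\xi_*^{3+s}<\lambda^{-2}$, so (3.6) applies.

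If $\xi_*\in I_j\setminus\mathcal G_j$, then $D<\lambda^{-2}$ on $[a_j,\xi_*]$, and (3.1) carries the bound to $\xi_*$. In all cases $|X|^2\lesssim\mathcal E$ at $\xi_*$.

*Step 3: the gratings $\mathcal G_j$, $j<n$.* Drop the index $j$, and recall that $\lambda>4/a=4k_j/\eta$. If $s\ge1/3$, then $\lambda\ge K^2$ and $D\ge K^{-4}\ge\lambda^{-2}$ on $\mathcal G$. So $\Omega$ does not meet $\mathcal G$.

Let $s<1/3$, and let $\mathcal C$ be a half cell meeting $\Omega$. Then $\xi^{3+s}\le2\lambda^{-2}$ on $\mathcal C$. The half cell consists of a flat part, where $B=0$, and a ramp of length $d$. In the variable $x$,

$$
|\mathcal C|=\delta/(2k_j),\qquad \epsilon|\mathcal C|\le d\le|\mathcal C|.
$$

Put $\tau=\min(d,1/\lambda)$, and let $J$ be the part of the ramp within distance $\tau$ of its foot. Since $h\ge d$ and $\lambda h\ge1$, we have $h\tau/d\ge1/\lambda$. Thus $\Omega\cap\mathcal C$ lies in the union of $J$ and the flat part. Moreover, $W\gtrsim d/(h\tau)$ on the upper half of $J$. Lemma 2.1 gives

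$$
(\lambda\tau)^2\sup_J|X|^2\lesssim\frac hd\int_JW|S|^2+\tau\int_JF^2,
\qquad\text{where}\quad\lambda\tau\ge\min\Big(1,\frac{4d}a\Big)\ge\frac{\epsilon\eta}Y .
$$

Using (3.1) on the flat part, we obtain

$$
\int_{\Omega\cap\mathcal C}|S|^2\lesssim\Big(\frac Y{\epsilon\eta}\Big)^2\Big(\frac h\epsilon\int_{\mathcal C}W|S|^2+|\mathcal C|^2\int_{\mathcal C}F^2\Big).
$$

The coefficients of the two integrals are $O(\Lambda^{32}K^{3s-1})$ and $O(\eta^2/(\epsilon K)^2)$. Both are bounded. Summing over all half cells of all these gratings proves (3.5).

*Step 4: the right end.* Now let $\tau=\lambda^{-1/(2-\kappa)}$, so that $\lambda\tau\ge1$. By (2.7) and (3.1), $|X|^2\lesssim\tau^{\kappa-1}\mathcal E$ on $(\beta-\tau,L)$. On $(\alpha+\xi_0,\beta-\tau)$ we have $W\gtrsim1$. Hence (2.3) applies with

$$
A=\tau^{\kappa-1}=\lambda^{(1-\kappa)/(2-\kappa)}.
$$

*Step 5: sharpness for $\kappa<1$.* Let $\lambda^2$ run through the Dirichlet eigenvalues of $-(pw')'$ on $(\beta,L)$. Let $w$ be the real eigenfunction with $w'(\beta)=1$, and put $\Sigma=pw'$. Then $\lambda^2w^2+(w')^2=1$ on $(\beta,l)$, so

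$$
2\lambda^2\int_\beta^Lw^2=\int_\beta^L\big(\lambda^2w^2+p(w')^2\big)\ge l-\beta .
$$

For $x<\beta$ put $\Sigma=\chi((\beta-x)/\tau)$ and $w=-\Sigma'/\lambda^2$. Here $\chi$ is smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Then $w\in H_0^1$, $\Sigma\in H^1$, and $-\Sigma'=\lambda^2w$ on $(0,L)$.

On $(\beta-\tau,\beta)$ we have $|(1+i\lambda D)w'|\lesssim\lambda^{-1}\tau^{\kappa-2}=1$. So in Lemma 2.4,

$$
Q\lesssim\int_0^\tau t^{-\kappa}\,dt\lesssim\tau^{1-\kappa}.
$$

Therefore $R_{\rm lo}(\lambda)\gtrsim\tau^{\kappa-1}$ along this sequence. The criteria of [P] and [BT] complete the proof. ∎

Combining the two sections gives the main result.

**Theorem 3.2.** *Let $0<\alpha<\beta<l<L$. Let $p=q=1$ on $(0,l)$, and let $p,q$ be any positive constants on $(l,L)$.*

*(i) For every $(r_1,r_2)\in[2,\infty]^2$ there is a bounded coefficient $D$, continuous and positive on $(\alpha,\beta)$ and zero elsewhere, for which the transversal semigroup has order $r_1$ and the longitudinal semigroup has order $r_2$.*

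*(ii) If $r_2=\infty$ and $6<r_1<\infty$, then $D$ can be chosen to belong to $C^{0,\gamma}[0,L]$ for all $\gamma<(r_1-2)/(r_1+4)$. Hence every class $C^{0,\gamma}$ with $\gamma<1$ contains a coefficient which stabilizes the longitudinal motion exponentially but not the transversal motion.*

*(iii) No nonnegative Lipschitz coefficient supported in $[\alpha,\beta]$ has this last property.*

*Proof.* Take $D=D_{s,\kappa}$ with

$$
s=\frac2{r_1},\qquad \kappa=\frac{r_2-2}{r_2-1},
$$

where $s=0$ if $r_1=\infty$ and $\kappa=1$ if $r_2=\infty$. Part (i) follows from Theorems 2.1, 2.2 and 3.1.

In (ii) we have $0<s<1/3$ and $\kappa=1$, so $D-\sum_nB_n$ is Lipschitz. A bump of $B_n$ has height $K_n^{s-1}$ and half-width $\gtrsim\Lambda_n^{-13}K_n^{-1-2s}$. Its $C^{0,\gamma}$ seminorm is therefore $O(\Lambda_n^{13}K_n^{s-1+\gamma(1+2s)})$. This is bounded when

$$
\gamma<\frac{1-s}{1+2s}=\frac{r_1-2}{r_1+4}.
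$$

The bumps are nonnegative and have disjoint supports, so their sum obeys the same bound.

Part (iii) follows from Theorem 2.1(i), since $D=0$ stabilizes neither motion. ∎
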